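# Correlation Thresholds for Estimating Weighted Controlled Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted controlled direct effect (WCDE) has been proposed as a practical indicator of direct discrimination. Its weights pair the confounders of one individual with the mediators of another, so it can depend on profiles that are almost never observed. We ask how accurately it can be estimated, and whether another average of controlled direct effects does better. For Gaussian covariates, the answer depends on the largest canonical correlation $\rho$ between confounders and mediators. The WCDE is root-$n$ estimable if and only if $\rho<1/2$. Some average of controlled direct effects is root-$n$ estimable if and only if $\rho<1/\sqrt2$. Past these thresholds, the minimax errors are $n^{-(1-\rho)}$ and $n^{-(1-\rho^2)}$, times logarithmic factors that we determine. For arbitrary covariate laws, we construct weights that are optimal up to constants, even against weights chosen from the data. For many discrete covariates, we find sharp exponential sample size thresholds. Finally, every weighting rule that is unaffected by unnecessary adjustment is either as hard to estimate as the WCDE or a mixture of counterfactual direct effects.

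## 1 Introduction

Causal fairness analysis asks whether a protected attribute influences a decision directly. Maasch et al. (2025) approach this question without a known causal graph. Their algorithm, LD3, finds the parents of the outcome, which then serve as an adjustment set for the WCDE. They prefer controlled effects to counterfactual ones on practical grounds, and report that discarding non-parents lowers estimator variance about tenfold. Lin, Guo, and Gan (2025) later derived the influence function of the WCDE and its optimal adjustment set.

The WCDE averages over the *product* of the confounder and mediator distributions, while data come from their *joint* distribution. Suppose that age is a confounder and work experience is a mediator. Then the WCDE depends on how very young applicants with long careers would be treated. This difficulty remains when every protected group is well represented at every profile. We study its statistical cost, and how much of that cost can be removed by changing the weights (Table 1).

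| Estimand | Root-$n$ estimable when | Exponent of $1/n$ in the error |
|---|---|---|
| WCDE | $\rho<1/2$ | $\min\{1/2,\ 1-\rho\}$ |
| Best average of controlled direct effects | $\rho<1/\sqrt2$ | $\min\{1/2,\ 1-\rho^2\}$ |
| Counterfactual direct effect | always | $1/2$ |

*Table 1: Minimax rates for Gaussian covariates and a nonparametric outcome mechanism.*

**Contributions**

1. **Optimal weights.** For any covariate law satisfying positivity and any sample size, we construct the most accurately estimable average of controlled direct effects, up to constants (Theorem 2).
2. **Sharp thresholds.** We prove Table 1 with exact logarithmic factors (Theorem 3). The exponents persist for smooth mechanisms and an unknown covariate law (Theorem 4). For discrete covariates, the thresholds are given by the lautum and umlaut information (Theorem 5).
3. **A dichotomy for stable weightings.** We classify the weighting rules whose value is unchanged when irrelevant variables are discarded. Only mixtures of counterfactual direct effects avoid the rate of the WCDE (Theorem 6).

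## 2 Preliminaries

We write $Pf=\int f\,dP$ and $\ell=\log n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

### 2.1 Setting

Let $X\in\{0,1\}$ be the protected attribute and $Y\in[0,1]$ the outcome. Following Maasch et al. (2025), we assume that $Y$ has no observed descendants and that all of its parents are observed. Let $\mathbf W=(\mathbf S,\mathbf M)$ be the parents other than $X$, where $\mathbf M$ holds the mediators and $\mathbf S$ the rest. We call $\mathbf S$ the confounders. We take this split as given, which only strengthens the lower bounds.

The *design* is the law of $(X,\mathbf W)$, and the *mechanism* is the conditional law of $Y$. Let $P$ be the law of $\mathbf W$, with marginals $P_S$ and $P_M$. Put
$$\mu_x(\mathbf w)=\mathbb E[Y\mid X=x,\mathbf W=\mathbf w],\qquad \tau=\mu_1-\mu_0 .$$
Except in Theorem 4, we assume two conditions.

- **B1 (Positivity).** $P$ and $P_S\times P_M$ have the same null sets. We write $w=d(P_S\times P_M)/dP$.
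- **B2 (Overlap).** The propensity $e(\mathbf W)=\Pr(X=1\mid\mathbf W)$ lies in $[\eta,1-\eta]$ for some $\eta>0$.

### 2.2 Weighted Direct Effects

**Definition 1 (Weighted direct effects).** A *target law* $Q\ll P$ defines the effect $Q\tau$. The controlled direct effect (Pearl 2001) is $\mathrm{CDE}(\mathbf m)=\int\tau(\mathbf s,\mathbf m)\,dP_S(\mathbf s)$. Its average under a probability law $\nu$ has target $P_S\times\nu$. The WCDE is the case $\nu=P_M$.

The targets $P(\cdot\mid X=x)$ give the counterfactual direct effects within the two groups, up to sign convention (Zhang and Bareinboim 2018).

**Definition 2 (Minimax risks).** For a known design and $n\ge2$ independent records, let
$$R_n(Q)=\inf_{\hat\psi}\sup\mathbb E|\hat\psi-Q\tau|,\qquad R_n^*=\inf_{\hat\nu,\hat\psi}\sup\mathbb E\Big|\hat\psi-\int\mathrm{CDE}\,d\hat\nu\Big|,$$
where the suprema run over all mechanisms. Write $R_n^{W}=R_n(P_S\times P_M)$ for the WCDE.

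In $R_n^*$, the analyst may choose the weights after seeing the data, including the outcomes. A lower bound on $R_n^*$ thus covers every average of CDEs, and also a single CDE at a selected mediator value.

## 3 The Cost of Controlling Mediators

All proofs are in Appendix A. Call $f$ *admissible* if $0\le f\le1$ and $Pf^2\le1/n$. Define
$$\omega_n(Q)=\sup\{Qf: f\text{ admissible}\}.$$
Our starting point is a form of a known result in off-policy evaluation (Ma et al. 2022). We include a short proof for general spaces.

**Theorem 1.** *For every target law, $\omega_n(Q)/20\le R_n(Q)\le\sqrt{2/\eta}\;\omega_n(Q)$. The lower bound also holds if further non-descendants of $Y$ are observed and their joint law with $(X,\mathbf W)$ is known.*

**Remark 1 (Confidence intervals).** The obstruction is not confined to a few mechanisms. Take a 95% interval for $Q\tau$ that is valid for all mechanisms. At every binary mechanism with $1/4\le\mu_x\le3/4$, its length is at least $\omega_n(Q)/8$ with probability at least $3/4$.

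### 3.1 Optimal Weights

Algorithm 1 chooses the weights and estimates the resulting effect. It uses the scores
$$H_i=\Big(\frac{X_i}{e(\mathbf W_i)}-\frac{1-X_i}{1-e(\mathbf W_i)}\Big)\Big(Y_i-\frac12\Big).$$

> **Algorithm 1: Optimally weighted CDE**
>
> **Input:** The design and $n$ records. **Output:** Weights $\nu_n$ and an estimate.
>
> 1. For $\theta\in(0,1)$ and each $\mathbf m$, let $\lambda_\theta(\mathbf m)$ solve $\int\min\{1,\lambda w(\mathbf s,\mathbf m)\}\,dP_S(\mathbf s)=\theta$.
> 2. Put $f_\theta=\min\{1,\lambda_\theta w\}$, and choose $\theta_n$ with $Pf_{\theta_n}^2=1/n$.
> 3. Put $\Lambda=P_M\lambda_{\theta_n}$ and $d\nu_n=\Lambda^{-1}\lambda_{\theta_n}\,dP_M$.
> 4. Return $\nu_n$ and $(n\Lambda)^{-1}\sum_i f_{\theta_n}(\mathbf W_i)H_i$.

**Theorem 2 (Optimal weights).** *Algorithm 1 is well defined, and its risk is at most $\sqrt{2/\eta}\;\theta_n$. Moreover, $R_n^*\ge\theta_n/20$.*

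*Intuition.* The function $f_{\theta_n}$ describes a change in the mechanism that $n$ records cannot reliably detect. It shifts every CDE by the same amount, so no choice of weights avoids it. The same function supplies the weights of the estimator.

### 3.2 Two Correlation Thresholds

Let $\varphi_\Sigma$ be a centered nondegenerate Gaussian density for $\mathbf W\in\mathbb R^d$. Let $\rho$ be the largest canonical correlation between $\mathbf S$ and $\mathbf M$ under $\Sigma$, and let $r$ be its multiplicity.

**Theorem 3 (Gaussian rates).** *Suppose the density of $P$ is within constant factors of $\varphi_\Sigma$. Then, as $n\to\infty$,*
$$R_n^{W}\asymp\begin{cases}n^{-1/2}&\rho<1/2,\\ n^{-1/2}\,\ell^{\,r/4}&\rho=1/2,\\ n^{-(1-\rho)}\,\ell^{\,\rho(r/2-1)}&\rho>1/2,\end{cases}\qquad R_n^{*}\asymp\begin{cases}n^{-1/2}&\rho<1/\sqrt2,\\ n^{-1/2}\,\ell^{\,r/2}&\rho=1/\sqrt2,\\ n^{-(1-\rho^2)}\,\ell^{\,r/2-\rho^2}&\rho>1/\sqrt2.\end{cases}$$

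*Intuition.* Take scalar, standardized $S$ and $M$. The contrast $S-M$ has variance $2(1-\rho)$ in the data and variance $2$ under the WCDE weights. A tail region of probability $1/n$ therefore has weight about $n^{-(1-\rho)}$. Concentrating $\nu$ near zero helps, but only so far. Given $M=0$, the confounder has variance $1-\rho^2$, whereas each CDE averages it over a law of variance $1$.

Theorem 3 assumes a known design and an arbitrary mechanism. We now reverse these assumptions. Let $p_x$ be the joint density of $(X=x,\mathbf W)$. The design has *Gaussian tails* if, for every $\varepsilon\in(0,1)$, there is a $C$ with
$$C^{-1}\varphi_{(1-\varepsilon)\Sigma}\le p_x\le C\varphi_{(1+\varepsilon)\Sigma},\qquad x=0,1.$$
This includes the usual model with Gaussian $\mathbf S$, logistic $X$, and $\mathbf M$ linear in $(\mathbf S,X)$ with Gaussian noise. B2 is not required.

Fix an integer $\beta>d/2$. Let $\mathcal H$ be the class of functions whose partial derivatives of orders $0,\dots,\beta-1$ are bounded by $1$ and are $1$-Lipschitz.

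Let $\hat Q$ be an empirical version of the target. For the WCDE, it is uniform on the pairs $(\mathbf S_{2i-1},\mathbf M_{2i})$. For a fixed $\nu$, it is uniform on the pairs $(\mathbf S_i,\tilde{\mathbf M}_i)$, with $\tilde{\mathbf M}_i$ drawn independently from $\nu$. In each group $x$, choose coefficients minimizing
$$J_x(c)=\sup_{f\in\mathcal H}\Big|\hat Qf-\sum_{i:X_i=x}c_if(\mathbf W_i)\Big|+\|c\|_2 .$$
The *balancing estimator* is $\sum_{X_i=1}c_iY_i-\sum_{X_i=0}c_iY_i$. It uses no knowledge of the design.

**Theorem 4 (Unknown design).** *Suppose the design has Gaussian tails and $\mu_0,\mu_1\in B\mathcal H$ for a fixed $B\ge1$. The balancing estimator has risk at most*

1. *$n^{-\min\{1/2,\,1-\rho\}+o(1)}$ for the WCDE;*
2. *$n^{-\min\{1/2,\,1-\rho^2\}+o(1)}$ when $\nu$ is uniform on a fixed cube.*

*Even if the design is known, no estimator improves the first exponent, and no data-dependent choice of weights improves the second.*

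### 3.3 Discrete Covariates

With discrete covariates, the cost appears as the number of parents grows. Let $\mathbf W$ consist of $k$ independent pairs $(S_j,M_j)$ with a common positive law $p$ on a finite set, and keep $\eta$ fixed. Let $D_a(q\|p)=\frac1{a-1}\log\sum q^ap^{1-a}$ be the Rényi divergence, with $D_1=D$ the Kullback–Leibler divergence. Define
$$L_a=D_a(p_S\times p_M\|p),\qquad U_a=-\log\sum_m p_M(m)\,e^{-D_a(p_S\|p_{S\mid m})}.$$
Here $L_1$ is the lautum information (Palomar and Verdú 2008), and $U_1\le L_1$ is the umlaut information (Girardi et al. 2025). Both are positive unless $S_j$ and $M_j$ are independent.

**Theorem 5 (Sample size thresholds).** *Let $n=\lceil e^{k\gamma}\rceil$ with $\gamma>0$. As $k\to\infty$,*
$$-\frac1k\log R_n^W\to\max_{1\le a\le2}\frac{a-1}{a}(\gamma-L_a),\qquad-\frac1k\log R_n^*\to\max_{1\le a\le2}\frac{a-1}{a}(\gamma-U_a).$$
*These limits are positive exactly when $\gamma>L_1$ and $\gamma>U_1$, respectively. If $\gamma<L_1$, then $R_n^W\to1$. If $\gamma<U_1$, then $R_n^*\to1$.*

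Below the threshold, the data cannot distinguish an effect near $+1$ from an effect near $-1$.

### 3.4 A Criterion for Stable Weightings

Local discovery discards variables on the premise that this leaves the estimand unchanged. The WCDE has this property, while the weights of Algorithm 1 need not. We now find all rules that have it.

**Definition 3 (Stable rule).** Fix $\Pr(X=1)$. A *weighting rule* assigns a target law $Q$ to every design satisfying B1 and B2 for some $\eta>0$. It is *stable* if, for all measurable $g$ and $h$, it assigns to $(X,g(\mathbf S),h(\mathbf M))$ the image of $Q$ under $(g,h)$.

Equivalently, $Q\tau$ is unchanged when we drop variables, or merge categories, that the mechanism ignores.

**Theorem 6 (Dichotomy).** *The stable rules are exactly the mixtures*
$$Q=\sum_x\alpha_x\,P(\cdot\mid x)+\sum_{x,x'}\alpha_{xx'}\,P_S(\cdot\mid x)\times P_M(\cdot\mid x'),$$
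*with fixed nonnegative coefficients summing to one. If every $\alpha_{xx'}$ is zero, then $R_n(Q)\asymp n^{-1/2}$ for every design. Otherwise, $R_n(Q)\asymp R_n^W$ for every design. The constants depend only on $\eta$ and the coefficients.*

## 4 Related Works

**Weighted controlled effects.** The closest work is Lin, Guo, and Gan (2025), who compare adjustment sets for the WCDE by asymptotic variance. That comparison concerns root-$n$ estimation. Our results locate where this regime ends, give the rates beyond it, and optimize over the weights. He and Zhang (2026) handle positivity violations for controlled effects by restricting the population. Ghassami (2026) gives a direct effect that stays meaningful when a covariate may be either a confounder or a mediator.

**Limited overlap.** The ratio $w$ is the stabilized weight of Robins, Hernán, and Brumback (2000), and heavy-tailed weights are known to cause irregular rates (Khan and Tamer 2010). Theorem 1 combines the modulus of continuity (Donoho and Liu 1991) with weight clipping (Ionides 2008). The balancing estimator is of minimax linear type (Donoho 1994; Armstrong and Kolesár 2021). Mou et al. (2023) give a related kernel theory without overlap. Choosing an estimand for its precision goes back to Crump et al. (2009), who minimize asymptotic variance. Theorem 2 holds in finite samples, including designs where that variance is infinite for every $\nu$.

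**Information measures and invariance.** Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{D(Q\|P)}$ draws, which anticipates the threshold $L_1$. Theorem 5 covers all estimators and all weights. Its exponents have the form of the soft-covering exponent of Yagli and Cuff (2019). The proof of Theorem 6 adapts the functional equation argument used by McConway (1981) for opinion pools.

## 5 A Worked Example of Unnecessary Adjustment

Consider the graph with edges $S_1\to X\to M_1\to M_2\to Y$, $S_1\to M_1$, $S_1\to S_2\to Y$, and $X\to Y$. Let $(S_1,M_1)$ be standard bivariate Gaussian with correlation $0.9$, and let the propensity be a function of this pair satisfying B2. Let $S_2$ and $M_2$ be noisy Gaussian copies of $S_1$ and $M_1$, each having correlation $0.7$ with its source.

The parents $(S_2,M_2)$ have correlation $0.9\cdot0.7^2=0.441<1/2$. An analyst who knows the parents can estimate the WCDE at rate $n^{-1/2}$. For all four covariates, $\rho=0.9$ and $r=1$. An analyst who must allow $Y$ to depend on all four has minimax rate $n^{-1/10}\ell^{-9/20}$.

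Knowledge of the parents can thus improve the exponent as well as the constant. Learning them from the same sample does not give uniformly valid root-$n$ intervals, however. By Remark 1, an interval valid over the larger model has length at least of order $n^{-1/10}\ell^{-9/20}$, even at mechanisms that ignore $S_1$ and $M_1$.

## 6 Conclusion

Dependence between confounders and mediators limits how well controlled direct effects can be estimated. Reweighting moves the Gaussian threshold from $1/2$ to $1/\sqrt2$, and no further. Among stable rules, only mixtures of counterfactual direct effects are always root-$n$ estimable. These need only the parent set that LD3 returns.

**Limitations and Future Directions.** The upper bounds outside Theorem 4 use a known design. Theorem 4 requires $\beta>d/2$ and determines only the exponents. A correct parametric outcome model can avoid our lower bounds by extrapolating. The bounds concern the value of an effect, and do not prevent detecting an edge $X\to Y$ that affects common profiles. We report no experiments. Sharp constants remain open.

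## Appendix A: Proofs

We use three elementary facts. Constant functions give $\omega_n(Q)\ge n^{-1/2}$. Rescaling $f$ shows that replacing $1/n$ by $C/n$ changes $\omega_n$ by at most a constant factor. Finally, Hölder's inequality gives, for $0\le f\le1$ and $1\le a\le2$,
$$Qf\le\|dQ/dP\|_{L^a(P)}\,(Pf^2)^{(a-1)/a}.\tag{1}$$

### A.1 Proof of Theorem 1 and Remark 1

**Lower bound.** Start from a binary mechanism with $1/4\le\mu_x\le3/4$. For admissible $f$, form a second mechanism by replacing $\mu_1$ with $\mu_1+f/8$. The $\chi^2$ divergence for one record is
$$\mathbb E\,\frac{X(f/8)^2}{\mu_1(1-\mu_1)}\le\frac{Pf^2}{12},$$
whether or not other covariates are recorded. The two sample laws are therefore within total variation distance $\frac12\sqrt{e^{1/12}-1}<0.15$.

The effects differ by $Qf/8$. The two risks of any estimator thus sum to at least $0.85\,Qf/8$, and one of them is at least $Qf/20$. Under the first mechanism, a valid interval contains both effects with probability at least $1-0.05-0.05-0.15$. This proves Remark 1.

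The argument also handles data-dependent weights. Start from $\mu_0=\mu_1$, so that every CDE is zero. Under the second mechanism, every average of CDEs is at least $\frac18\inf_{\mathbf m}\int f\,dP_S$. Hence
$$R_n^*\ge\frac1{20}\inf_{\mathbf m}\int f(\mathbf s,\mathbf m)\,dP_S(\mathbf s)\qquad\text{for every admissible }f.\tag{2}$$
None of this uses B2.

**Upper bound.** Let $w_Q=dQ/dP$. If $P(w_Q>0)\le1/n$, then $\omega_n(Q)=1$ and the zero estimator suffices. Otherwise, by continuity, there is a $\Lambda$ such that $f=\min\{1,\Lambda w_Q\}$ has $Pf^2=1/n$. Put $\hat\psi=(n\Lambda)^{-1}\sum_if(\mathbf W_i)H_i$.

We have $\mathbb E[H\mid\mathbf W]=\tau$ and $\mathbb E[H^2\mid\mathbf W]\le1/(2\eta)$. The absolute bias is at most
$$P(w_Q-f/\Lambda)\le Q(f=1)\le Qf.$$
The standard deviation is at most $1/(n\Lambda\sqrt{2\eta})$. Since $w_Q\ge f/\Lambda$, we also have $Qf\ge1/(n\Lambda)$. As $\eta\le1/2$,
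$$\mathbb E|\hat\psi-Q\tau|\le\big(1+(2\eta)^{-1/2}\big)Qf\le\sqrt{2/\eta}\;Qf.\tag{3}$$
∎

### A.2 Proof of Theorem 2

The function $1/w(\cdot,\mathbf m)$ is the density of $P(\cdot\mid\mathbf m)$ with respect to $P_S$. Choose a version that is positive, finite, and integrates to one for every $\mathbf m$. Markov's inequality gives $P_S(w\le u)\le u$.

The map $\lambda\mapsto\int\min\{1,\lambda w\}\,dP_S$ is continuous and concave. It vanishes at zero and lies between $1-1/\lambda$ and $1$. So $\lambda_\theta(\mathbf m)$ exists, is unique, is continuous in $\theta$, and lies in $(0,1/(1-\theta)]$.

By dominated convergence, $Pf_\theta^2$ is continuous in $\theta$. Since $(P_S\times P_M)f_\theta=\theta$, B1 implies that $Pf_\theta^2$ tends to $0$ as $\theta\to0$ and to $1$ as $\theta\to1$. Thus $\theta_n$ exists, and $0<\Lambda<\infty$.

For $Q=P_S\times\nu_n$, we have $f_{\theta_n}=\min\{1,\Lambda w_Q\}$ and $Qf_{\theta_n}=\theta_n$. The upper bound follows from (3), and the lower bound from (2). ∎

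### A.3 Proof of Theorem 3

**Lemma 1.** *Let $1/2\le\kappa<1$. Suppose that $w_Q=Ve^{\kappa|\xi|^2/2}$, where under $P$ the vector $\xi$ is $N(0,I_r)$ and $V\ge0$ is independent of $\xi$. Suppose $\mathbb EV^a<\infty$ for some $a>1/\kappa$. Then $\omega_n(Q)\asymp n^{-1/2}\ell^{r/4}$ if $\kappa=1/2$, and $\omega_n(Q)\asymp n^{-(1-\kappa)}\ell^{\kappa(r/2-1)}$ otherwise. The constants depend only on the law of $w_Q$.*

*Proof.* We use Breiman's lemma (Breiman 1965). If $Z\ge0$ has a regularly varying tail of index $-b$, and $V\ge0$ is independent with a finite moment of some order above $b$, then $\Pr(VZ>u)\sim\mathbb EV^b\Pr(Z>u)$. With the chi-square tail, this gives
$$F(u):=P(w_Q>u)\sim c\,u^{-1/\kappa}(\log u)^{r/2-1}.$$
Put $G(u)=P[w_Q^2;\,w_Q\le u]$. For admissible $f$, Cauchy–Schwarz and integration of the tail give
$$Qf\le P[w_Q;\,w_Q>u]+\sqrt{G(u)/n}\lesssim uF(u)+\sqrt{G(u)/n}.$$

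If $\kappa>1/2$, then $G(u)\asymp u^2F(u)$. Take $u=(n\ell^{r/2-1})^\kappa$, so that $F(u)\asymp1/n$. The upper bound has order $u/n$, and a constant multiple of $\mathbf 1\{w_Q>u\}$ attains this order.

If $\kappa=1/2$, then $G(u)\asymp(\log u)^{r/2}$. Take $u=n$ for the upper bound. For the lower bound, take $f=w_Q\mathbf 1\{w_Q\le\sqrt n\}/\sqrt{nG(\sqrt n)}$. This is admissible for large $n$, and $Qf=\sqrt{G(\sqrt n)/n}$. ∎

If $P$ is within constant factors of a Gaussian law, so are its marginals. By Theorem 1 and (2), it suffices to treat the Gaussian law. Invertible linear maps of $\mathbf S$ and of $\mathbf M$ reduce it to independent standard pairs $(S_j,M_j)$ with correlations
$$\rho=\rho_1=\dots=\rho_r>\rho_{r+1}\ge\dots\ge0,$$
together with independent unpaired coordinates. Constant $f$ gives both lower bounds of order $n^{-1/2}$.

**1. The WCDE.** Under $P$, the variables $\xi_j=(S_j-M_j)/\sqrt{2(1-\rho_j)}$ and $\zeta_j=(S_j+M_j)/\sqrt{2(1+\rho_j)}$ are independent standard normals. Direct substitution gives
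$$w=\prod_j\sqrt{1-\rho_j^2}\;e^{\rho_j(\xi_j^2-\zeta_j^2)/2}.$$
Therefore
$$w\in L^a(P)\quad\text{if and only if}\quad a\rho<1.\tag{4}$$
For $\rho<1/2$, apply (1) with $a=2$. Otherwise, apply Lemma 1 with $\kappa=\rho$ and $\xi=(\xi_1,\dots,\xi_r)$.

**2. Upper bound for the best weights.** For the $j$th pair, the coefficient of $-s^2/2$ in the logarithm of $p(s)^ap(s\mid m)^{1-a}$ is $(1-a\rho_j^2)/(1-\rho_j^2)$. When it is positive, the integral over $s$ is finite and continuous in $m$. So, if $\nu$ has a bounded density with compact support,
$$d(P_S\times\nu)/dP\in L^a(P)\quad\text{whenever}\quad a\ge1,\ a\rho^2<1.\tag{5}$$
With (1), this settles the case $\rho^2<1/2$.

Now let $\rho^2\ge1/2$. Write $s,m\in\mathbb R^r$ for the first $r$ coordinates, and $P'$ for the law of all the others. The density of $(s,m)$ is proportional to
$$\exp\Big(-\frac{|s|^2-2\rho\langle s,m\rangle+|m|^2}{2(1-\rho^2)}\Big).\tag{6}$$
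Let $\nu^\circ$ be uniform on $\{|m|\le\ell^{-1/2}\}$. Let $\nu$ be its product with the uniform law on a unit cube in the other mediator coordinates. Put
$$Q=P_S\times\nu,\qquad \tilde P=N(0,(1-\rho^2)I_r)\times\nu^\circ\times P'.$$

On the set $E=\{|s|\le2\sqrt\ell,\ |m|\le\ell^{-1/2}\}$, formula (6) gives $\tilde P\le C\ell^{r/2}P$. Also, $Q(E^c)\lesssim1/n$. Every admissible $f$ thus has $\tilde P(f^2\mathbf 1_E)\le C\ell^{r/2}/n$.

Next, $dQ/d\tilde P=Ve^{\rho^2|\xi|^2/2}$, where $\xi=s/\sqrt{1-\rho^2}$ and $V$ depends only on the other coordinates. The law of $V$ does not depend on $n$. By (5) applied to those coordinates, $V$ has a finite moment of some order above $1/\rho^2$. Lemma 1, with $\kappa=\rho^2$ and sample size $n/(C\ell^{r/2})$, gives the stated upper bounds.

**3. Lower bound for the best weights.** For a function $h$ with values in $[0,1]$, take
$$f=h(|s|)\,\mathbf 1\{\langle s,m\rangle\le-|s||m|/2\}.$$
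By rotational symmetry, uniformly in $\mathbf m$,
$$\int f\,dP_S\gtrsim\int_0^\infty h(t)\,t^{r-1}e^{-t^2/2}\,dt.\tag{7}$$
On the support of $f$, the density (6) is at most $e^{-|s|^2/(2(1-\rho^2))}e^{-c|s||m|}$. The last factor integrates over $m$ to a multiple of $|s|^{-r}$. Hence
$$Pf^2\lesssim\int_0^\infty h(t)^2\,t^{-1}e^{-t^2/(2(1-\rho^2))}\,dt.\tag{8}$$

If $\rho^2>1/2$, let $h=\mathbf 1\{t>T\}$, where $T^{-2}e^{-T^2/(2(1-\rho^2))}=1/n$. Then $T^2\asymp\ell$ and (8) is $O(1/n)$. The right side of (7) has order
$$T^{r-2}(T^2/n)^{1-\rho^2}\asymp n^{-(1-\rho^2)}\ell^{\,r/2-\rho^2}.$$

If $\rho^2=1/2$, let $T=\sqrt\ell$ and $h(t)=n^{-1/2}(t/T)^re^{t^2/2}\mathbf 1\{t\le T\}\le1$. Then (8) is $O(1/n)$, and the right side of (7) has order $n^{-1/2}\ell^{r/2}$.

In both cases, rescale $f$ by a constant and apply (2). ∎

### A.4 Proof of Theorem 4

The marginals of $P$ inherit the Gaussian tail bounds. Let $Q$ be the target, and let $Q^\circ$ be the corresponding target for $\varphi_\Sigma$.

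Choose a union $K$ of $O(\ell^{d/2})$ unit grid cubes, within distance $O(\sqrt\ell)$ of the origin, such that $Q(K^c)\le1/n$. On $K$, each $p_x$ is within a factor $n^{o(1)}$ of $\varphi_\Sigma$, and $Q\le n^{o(1)}Q^\circ$. On each unit cube, $\varphi_\Sigma$ varies by a factor $n^{o(1)}$.

**1. Reduction to the design.** The coefficients do not depend on the outcomes. Conditional on the covariates and $\hat Q$, the expected error in estimating $Q\mu_x$ is therefore at most $B\min J_x+B\Delta$, where $\Delta=\sup_{\mathcal H}|\hat Qf-Qf|$.

On a unit cube, $\mathcal H$ has sup-norm entropy $O(\varepsilon^{-d/\beta})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Since $\beta>d/2$, the entropy integral is finite. Each cube thus contributes $O(n^{-1/2})$ to $\mathbb E\Delta$, and $\mathbb E\Delta\le n^{-1/2+o(1)}$.

With sums taken over group $x$, write
$$J_x(c)=\sup_{f\in\mathcal H,\ \|u\|_2\le1}\Big\{\hat Qf-\sum_ic_i\big(f(\mathbf W_i)-u_i\big)\Big\}.$$
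Only finitely many values of $f$ enter. By Arzelà–Ascoli, they range over a compact convex set. The minimax theorem gives
$$\min J_x=\sup\Big\{\hat Qf: f\in\mathcal H,\ \sum_if(\mathbf W_i)^2\le1\Big\}\le1.\tag{9}$$

**2. A sampling inequality.** We claim that, with probability $1-O(1/n)$, every $f$ in (9) satisfies
$$\int_Kf^2\varphi_\Sigma\le n^{-1+o(1)}.\tag{10}$$
We use a standard norming-set argument. There is an integer $N=N(\beta,d)$ with the following property. Divide a cube into $N^d$ equal cells and choose one point in each. Then the supremum on the cube of any polynomial of degree below $\beta$, in absolute value, is at most twice its maximum at those points. This holds because, on the unit cube, the Lipschitz constant of such a polynomial is at most a fixed multiple of its sup norm.

Fix a unit cube $I\subseteq K$. Put $p_I=\inf_Ip_x$ and $C_0=3N^d$. If $np_I\le C_0\ell$, then $\int_I\varphi_\Sigma\le n^{-1+o(1)}$, and there is nothing to prove for $I$.

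Otherwise, divide $I$ into subcubes of side $h\le1$ with $C_0\ell\le np_Ih^d\le2^dC_0\ell$. Divide each subcube into $N^d$ cells. A cell contains no record from group $x$ with probability at most $n^{-3}$. There are $O(n\ell^{d/2})$ cells in all, so every cell is occupied with probability $1-O(1/n)$.

On this event, Taylor approximation on a subcube $I'$ gives
$$\sup_{I'}f^2\lesssim\sum_{\mathbf W_i\in I'}f(\mathbf W_i)^2+h^{2\beta}.$$
Integrating and summing over subcubes yields
$$\int_If^2\varphi_\Sigma\le n^{o(1)}p_I(h^d+h^{2\beta})\le n^{-1+o(1)}.$$
Summing over $I$ proves (10).

**3. Upper bounds.** Apply (1) to $|f|\mathbf 1_K$ under $\varphi_\Sigma$ and $Q^\circ$. By (10), $Q|f|\le n^{-(a-1)/a+o(1)}$ for every $a\in(1,2]$ allowed by (4) or (5), respectively. Combine this with (9) and the bound on $\mathbb E\Delta$. Then let $a$ increase to $\min\{2,1/\rho\}$ or $\min\{2,1/\rho^2\}$.

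**4. Lower bounds.** Use A.1 with $\mu_0=\mu_1=1/2$ as the first mechanism. Constant $f$ gives the order $n^{-1/2}$.

Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In the coordinates of A.3, put
$$f=c\,\chi(|s_1-bm_1|-t),\qquad t=\sigma\sqrt{2(1+\varepsilon)\ell},$$
where $\sigma^2$ is the variance of $S_1-bM_1$ under $\varphi_\Sigma$. For a small fixed $c$, we have $1/2+f/8\in\mathcal H$. The upper tail bound makes $f$ admissible for large $n$.

For the WCDE, take $b=1$, so that $\sigma^2=2(1-\rho)$. The lower bounds on the marginals give
$$(P_S\times P_M)f\gtrsim\Pr\big(N(0,2-2\varepsilon)>t+1\big)=n^{-(1-\rho)(1+\varepsilon)/(1-\varepsilon)-o(1)}.$$
For arbitrary weights, take $b=\rho$, so that $\sigma^2=1-\rho^2$. For every $\mathbf m$, the tail of $S_1$ on the side opposite $m_1$ gives
$$\int f\,dP_S\gtrsim\Pr\big(N(0,1-\varepsilon)>t+1\big)=n^{-(1-\rho^2)(1+\varepsilon)/(1-\varepsilon)-o(1)}.$$
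Apply A.1 and let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 5

Put $b=(a-1)/a\in[0,1/2]$ and $d_a(m)=D_a(p_S\|p_{S\mid m})$.

**1. Upper bounds.** For a product target $q^{\otimes k}$, inequality (1) gives $\omega_n\le e^{-kb(\gamma-D_a(q\|p))}$. For the WCDE, take $q=p_S\times p_M$. For $R_n^*$, take $q=p_S\times\nu$ with $\nu\propto p_Me^{-d_a}$. Substitution gives $D_a(q\|p)=U_a$.

**2. Types.** We use the standard estimates of Csiszár and Körner (2011, Chapter 2). There are $N_k=e^{o(k)}$ joint types. Under $q^{\otimes k}$, type $T$ has probability $e^{-kD(T\|q)+o(k)}$. For fixed $\mathbf m$ of type $v=T_M$, the $P_S$-probability of joint type $T$ is $e^{-kD(T\|p_S\times v)+o(k)}$. These estimates are uniform in $T$.

Let $f_T$ be the indicator of type $T$, multiplied by $\min\{1,(nN_kP(\text{type }T))^{-1/2}\}$. Any sum of distinct $f_T$ is admissible. Define
$$E_q(T)=D(T\|q)+\tfrac12\big(\gamma-D(T\|p)\big)_+=\max_{0\le b\le1/2}\big\{b\gamma+D(T\|q)-bD(T\|p)\big\}.$$
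Then $q^{\otimes k}f_T=e^{-kE_q(T)+o(k)}$. Similarly, $\int f_T\,dP_S=e^{-kE_{p_S\times v}(T)+o(k)}$ for $\mathbf m$ of type $v=T_M$.

Any joint law is within $O(1/k)$ of a joint type. The rounding can preserve the $M$-marginal when that marginal is a type. By uniform continuity, we may therefore minimize over all joint laws below.

The identity
$$D(T\|q)-bD(T\|p)=(1-b)\sum T\log\frac{T}{q^ap^{1-a}}\tag{11}$$
shows that its left side is convex in $T$, with minimum $-bD_a(q\|p)$. In particular, the minimax theorem lets us exchange $\min_T$ and $\max_b$.

**3. Lower bounds.** For $q=p_S\times p_M$, we get $\min_TE_q(T)=\max_bb(\gamma-L_a)$. Theorem 1 completes the first limit.

For $R_n^*$, choose for each marginal type $v$ a minimizing $T$ with $T_M=v$, and sum the corresponding $f_T$. The chain rule, followed by (11) for each value of $m$, gives
$$\min_{T:\,T_M=v}E_{p_S\times v}(T)=\max_b\,b\Big(\gamma-D(v\|p_M)-\sum_mv(m)d_a(m)\Big)\le\max_b\,b(\gamma-U_a).$$
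The last step is the Gibbs variational inequality. Now (2) completes the second limit. The positivity claims follow because $L_a$ and $U_a$ are continuous and nondecreasing in $a$.

**4. Below the thresholds.** The Gibbs variational formula also gives $U_1=\min_vD(p_S\times v\|p)$. Suppose $\gamma<U_1$, and let $E$ contain the profiles whose type $T$ is within $\varepsilon$ of $p_S\times T_M$. For small fixed $\varepsilon$, the type estimates give $nP(E)\to0$. Chebyshev's inequality gives $\inf_{\mathbf m}\int\mathbf 1_E\,dP_S\to1$.

Consider two mechanisms that toss a fair coin outside $E$. On $E$, one sets $Y=X$ and the other sets $Y=1-X$. The total variation distance between their sample laws tends to zero. Their CDEs tend uniformly to $+1$ and $-1$. Hence $\liminf R_n^*\ge1$, and the zero estimator gives $R_n^*\le1$.

For the WCDE and $\gamma<L_1$, use instead the types within $\varepsilon$ of $p_S\times p_M$. Then $nP(E)\to0$ and $(P_S\times P_M)(E)\to1$, and the same argument applies. ∎

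### A.6 Proof of Theorem 6

Each displayed mixture is clearly stable. We prove the converse.

**1. Form of the rule.** Take sets $A$ and $B$ with $0<P_S(A),P_M(B)<1$. Define vectors indexed by $x\in\{0,1\}$:
$$u_x=P(A\times B\mid x),\qquad y_x=P_S(A\mid x),\qquad z_x=P_M(B\mid x).$$
Coarsening $\mathbf S$ and $\mathbf M$ to the indicators of $A$ and $B$ shows that $Q(A\times B)=F(u,y,z)$, for one function $F$ shared by all designs.

Fix $z$. The pair $(u,y-u)$ ranges over the open box $\prod_x(0,z_x)\times\prod_x(0,1-z_x)$. Take two points of the box whose sum lies in the box. They can be realized as two rows of a positive design in which $\mathbf S$ has three values and $\mathbf M$ has two. Since $Q$ is additive, $F$ is additive on the box. It is also nonnegative, so it is linear by the standard theorem on Cauchy's equation. Thus
$$F(u,y,z)=\langle\alpha(z),u\rangle+\langle c(z),y\rangle.$$
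By symmetry, $F(u,y,z)=\langle\alpha'(y),u\rangle+\langle c'(y),z\rangle$ as well.

For any $y,z\in(0,1)^2$, the vector $u$ ranges over a nonempty open set. Hence $\alpha(z)=\alpha'(y)$, and both are constant. The remaining term is linear in $y$ and linear in $z$, so it equals $\sum\alpha_{xx'}y_xz_{x'}$.

This proves the formula on the rectangles considered. If a side is null, both measures vanish. A side of full measure can be split in two, after adjoining an independent coin to $\mathbf S$ or $\mathbf M$ and using stability. Rectangles determine the measure, so the formula holds in general, and the coefficients sum to one.

**2. Nonnegativity.** Let $I_0$ and $I_1$ be disjoint sets of size $N$. Given $X=x$, let $\mathbf S=\mathbf M$ be uniform on $I_x$. Mix in uniform noise on $(I_0\cup I_1)^2$ with probability $1/N$, so that B1 and B2 hold.

As $N\to\infty$, the six laws in the formula concentrate on six disjoint sets. These are the two diagonals and the four blocks $I_x\times I_{x'}$ with the diagonals removed. The $Q$-masses of these sets converge to the six coefficients, which are therefore nonnegative.

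**3. Risks.** By B2, $\eta P\le P(\cdot\mid x)\le\eta^{-1}P$, and the marginals obey the same bounds. With $\bar\alpha=\sum\alpha_{xx'}$, this gives
$$\bar\alpha\eta^2\,(P_S\times P_M)\le Q\le\eta^{-1}P+\bar\alpha\eta^{-2}\,(P_S\times P_M).$$
We have $\omega_n(P)=n^{-1/2}$, and every target has $\omega_n\ge n^{-1/2}$. Theorem 1 now gives both cases. ∎
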